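\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vis}{vis}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rank-one updates are optimal for memory-restricted online PCA\\ with an arbitrary tail spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online PCA algorithm with restricted memory cannot store the covariance matrix, yet its accuracy depends on all the eigenvalues that it does not track. We determine the best accuracy that any such algorithm can reach. The data are Gaussian in dimension $d$, the eigenbasis is unknown, and the untracked eigenvalues follow an arbitrary law on a compact positive interval below the leading ones. The algorithm starts from noisy estimates of the leading components and reads $Td$ samples. We prove that, as $d\to\infty$, the largest squared correlation attainable with $o(d^2)$ bits of memory is an explicit variational quantity $K(T)$. An algorithm based on rank-one updates comes arbitrarily close to $K(T)$, using a bounded number of vectors and no knowledge of the spectrum. A single vector with a learning rate schedule attains $K(T)$ if and only if the law of the untracked eigenvalues is a point mass. Otherwise, it may need exponentially more samples per dimension.
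\end{abstract}

\section{Introduction}

Principal components analysis (PCA) estimates the $m$ leading eigenvectors of a covariance matrix $\Sigma\in\R^{d\times d}$ from samples $x_1,\dots,x_n$. When $n$ and $d$ are comparable, the samples and their covariance matrix each take about $d^2$ words of memory. A memory-restricted online algorithm must do with much less. It starts from a rough estimate of the components, sees every sample once, and typically keeps $O(md)$ numbers.

Mitz and Shkolnisky~\cite{MS} proposed two such algorithms, ROIPCA and fROIPCA. Both treat a new sample as a rank-one perturbation and, following~\cite{MSS}, represent the $d-m$ untracked eigenvalues by one number $\mu$. They showed that fROIPCA is a gradient method whose learning rate minimizes the error of one step when the data have rank $m$. They left the asymptotic analysis for data of full rank open. Their work suggests three questions about such data. How accurate can a memory-restricted algorithm be? How should it account for the untracked eigenvalues? Is some learning rate optimal over the whole stream, and against all algorithms?

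Earlier work on these questions falls into four groups. The first gives error bounds for Oja's rule~\cite{Oja} and its block and momentum variants~\cite{MCJ,JJKNS,AL,XHDMR}. Several of these bounds cover general spectra. They are sharp at best up to constant or logarithmic factors, and the accompanying lower bounds make no use of the memory restriction.

The second group computes exact high-dimensional limits of particular rules when all untracked eigenvalues are equal. Van den Broeck and Reimann~\cite{VR} optimized over rules that update one vector. Wang, Eldar and Lu~\cite{WEL} derived the limiting equations of three algorithms from an informative start, and Dey~\cite{Dey} treated Oja's rule from a random start. Related limits with a general spectrum are known for stochastic gradient descent on least squares~\cite{PLPP}.

The third group proves lower bounds for all algorithms of bounded memory. They concern adversarial streams~\cite{PX}, or planted structure in an otherwise known distribution~\cite{DH,GHPS,PGVSV}, and they determine orders of magnitude.

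The fourth group shows that Krylov methods are essentially optimal when a fixed matrix is accessed through exact matrix-vector products~\cite{SER,CDLLN}. These results are the closest to ours in spirit. A streaming algorithm, however, need not form such products. It may store any function of what it has seen.

In this paper we answer the three questions for Gaussian data with $n/d\to T$ and an arbitrary law of the untracked eigenvalues. The whole eigenbasis is unknown, so the number of unknown parameters exceeds the size of the memory. We find the exact optimal accuracy among all algorithms with $o(d^2)$ bits (Theorem~\ref{thm:main}). It is approached by rank-one updates in which the learning rate is a matrix. A scalar learning rate suffices exactly when one number $\mu$ describes the untracked eigenvalues (Proposition~\ref{prop:single}). To our knowledge, no exact optimum over memory-restricted algorithms was previously known for such spectra.

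The main work is the lower bound. Its classical ingredients are integration by parts on the orthogonal group, as in the Schwinger--Dyson equations of random matrix theory, Talagrand's transportation inequality~\cite{Tal}, and an energy increment argument in the style of~\cite{FK}.

Section~\ref{sec:updates} describes the model and the updates. Section~\ref{sec:optimal} states the results, Section~\ref{sec:impl} treats implementation, and Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{Rank-one updates}\label{sec:updates}

\subsection{The data}

Let $\Sigma=O\diag(\ell_1,\dots,\ell_d)O^T$, where $O$ is a Haar distributed orthogonal matrix with columns $v_1,\dots,v_d$. The integer $m$ and the eigenvalues $\ell_1>\dots>\ell_m$ are fixed. The other eigenvalues are deterministic and lie in a fixed interval $[\ell_-,\ell_+]$ with $0<\ell_-\le\ell_+<\ell_m$. Their empirical distribution converges weakly to a probability measure $\rho$, the \emph{tail law}. Given $O$, the samples $x_1,x_2,\dots$ are i.i.d.\ $N(0,\Sigma)$.

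Let $\mathcal C$ be the space of continuous functions on $[\ell_-,\ell_+]\cup\{\ell_1,\dots,\ell_m\}$, and let $\lambda\in\mathcal C$ be the identity function. We write $\rho(f)=\int f\,d\rho$, and similarly for other measures. The Euclidean norm is $|\cdot|$, and $P_F$ is the orthogonal projection onto a subspace $F$.

The initial estimates of the components are
\begin{equation}\label{eq:seed}
u_i=a_iv_i+d^{-1/2}\varphi_i(\Sigma)\xi_i,\qquad 1\le i\le m.
\end{equation}
Here $a_i>0$, the function $\varphi_i\in\mathcal C$ is positive, and the $\xi_i$ are standard Gaussian vectors, independent of each other, of $O$ and of the samples. The choice $\varphi_i=1$ gives an isotropic error. Other choices let the error favour some eigendirections, as the error of batch PCA does.

From now on we fix $i$ and write $\ell,v,u,a,\varphi$ without the index. For $f\in\mathcal C$, we have $\ip{u}{f(\Sigma)u}\to\nu_0(f)$ in probability, where
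\[
\nu_0=a^2\delta_\ell+\varphi^2\rho .
\]

\subsection{Rank-one updates with a matrix learning rate}

For one component, the fROIPCA step sends a unit vector $q$ to $q+\eta\ip qx(x-\ip qxq)$ and normalizes. With $\eta=h/(d+h\ip qx^2)$, the result is proportional to Oja's update $q+\frac hd xx^Tq$. We consider the same step for $k$ vectors at once:
\begin{equation}\label{eq:update}
U_{n+1}=U_n+\frac1d\,x_{n+1}\,\bigl(x_{n+1}^TU_nH_n\bigr),\qquad U_0=uw^T .
\end{equation}
Here $U_n\in\R^{d\times k}$, the vector $w\in\R^k$ is fixed, and $H_n$ is a $k\times k$ matrix. Each step changes $U_n$ by a matrix of rank one.

\begin{proposition}[Limit of the updates]\label{prop:ode}
Let the $H_n$ be deterministic and uniformly bounded, with $H_{\lfloor td\rfloor}\to H(t)$ for almost every $t$. If $n/d\to T$ and $f\in\mathcal C$, then $U_n^Tf(\Sigma)U_n\to\boldsymbol\nu_T(f)$ in probability, where the matrix-valued measure $\boldsymbol\nu_t$ solves
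\[
\dot{\boldsymbol\nu}=\lambda\,(H^T\boldsymbol\nu+\boldsymbol\nu H)+H^T\boldsymbol\nu(\lambda)H\;\lambda\rho,\qquad \boldsymbol\nu_0=ww^T\nu_0 .
\]
\end{proposition}

Appendix~\ref{app:ode} contains the proof.

A \emph{schedule} is a piecewise continuous real function $h$ on $[0,T]$, with finitely many pieces and finite one-sided limits. We set $I_h(t)=\int_0^th$. A diagonal $H$ corresponds to separate runs on the same stream, with one schedule for each. For two schedules $h,\tilde h$, the equation above becomes
\begin{equation}\label{eq:ode}
\dot\nu_t=(h+\tilde h)\,\lambda\nu_t+h\tilde h\,\nu_t(\lambda)\,\lambda\rho ,
\end{equation}
started from $\nu_0$. The limiting inner product of the two runs is $\Gamma_T(h,\tilde h)=\nu_T(1)$. The mass of $\nu_T$ at $\ell$ is $a^2e^{\ell I_h(T)+\ell I_{\tilde h}(T)}$.

\section{Optimal memory-restricted online PCA}\label{sec:optimal}

\subsection{The optimal accuracy}

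By Proposition~\ref{prop:ode}, the best squared correlation with $v$ among linear combinations of runs is
\begin{equation}\label{eq:K}
K(T)=\sup\ \frac{a^2\Bigl(\sum_{\alpha=1}^k c_\alpha e^{\ell I_{h_\alpha}(T)}\Bigr)^2}{\sum_{\alpha,\beta=1}^k c_\alpha c_\beta\,\Gamma_T(h_\alpha,h_\beta)} .
\end{equation}
The supremum is over all $k$, all schedules $h_1,\dots,h_k$, and all $c\in\R^k$ for which the denominator is positive. We write $K_i(T)$ when the index matters.

We compare this with all algorithms of bounded memory. An \emph{$S$-bit algorithm} has free access to a read-only input $\cR$, consisting of $u_1,\dots,u_m$ and an independent random seed. Its state lies in $\{0,1\}^S$ and starts at a fixed value. After each sample, the state is replaced by a measurable function of the state, the sample and $\cR$. The output is a subspace $F\subset\R^d$ computed from the last state and $\cR$. All these functions may depend on the time, on $d$, on every eigenvalue, and on the parameters in~\eqref{eq:seed}. There is no limit on computation.

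\begin{theorem}[Optimal accuracy]\label{thm:main}
Let $d\to\infty$ and $n/d\to T\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Every $S$-bit algorithm with $S=o(d^2)$, whose output has dimension at most $o(d)$, satisfies
\[
\limsup_{d\to\infty}\E|P_Fv_i|^2\le K_i(T),\qquad 1\le i\le m .
\]
\item[(b)] For every $\eta>0$ there are integers $N,p$ for which the output of Algorithm~\ref{alg} satisfies
\[
\liminf_{d\to\infty}\E\ip{\hat v_i}{v_i}^2\ge K_i(T)-\eta,\qquad 1\le i\le m .
\]
This algorithm stores $O(2^Nmd)$ numbers and can be run with $O(d\log d)$ bits.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower} and part (b) in Appendix~\ref{app:upper}.

Algorithm~\ref{alg} is equivariant under rotations, so (b) holds for every fixed eigenbasis. Thus $K_i(T)$ is also the minimax value over eigenbases. For $V=\operatorname{span}(v_1,\dots,v_m)$ and outputs of dimension $m$, the optimal limit of the subspace error $\E\|P_F-P_V\|_F^2/m$ is $2-\frac2m\sum_iK_i(T)$.

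\subsection{An algorithm that attains it}

Cut the stream into $N$ blocks of $B$ samples, and let $Y_j=\frac1B\sum xx^T$, with the sum over block $j$. Define the \emph{ordered Krylov space}
\[
\cK_N=\operatorname{span}\{Y_{j_k}\cdots Y_{j_1}u:\ k\ge0,\ 1\le j_1<\dots<j_k\le N\}.
\]
It can be built in one pass, since $\cK_j=\cK_{j-1}+Y_j\cK_{j-1}$. Algorithm~\ref{alg} builds this space and then spends $o(d)$ samples on selecting a vector in it.

\begin{algorithm}[ht]
\caption{Online PCA in the ordered Krylov space (one copy for each $u=u_i$, on the same stream)}\label{alg}
\begin{algorithmic}[1]
\Require An initial vector $u$, the stream length $n$, and integers $N,p$.
\State Set $b=\lceil d/\log d\rceil$, $B=\lfloor(n-pb)/N\rfloor$ and $U=[u]$
\For{$j=1,\dots,N$}
\State Set $U'=0$. For each of the next $B$ samples $x$, set $U'=U'+x(x^TU)/B$
\State Append the columns of $U'$ to $U$
\EndFor
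\State Orthonormalize the columns of $U$ and set $Q=U$
\For{$j=1,\dots,p$}
\State Set $Q'=0$. For each of the next $b$ samples $x$, set $Q'=Q'+x(x^TQ)/b$
\State Set $Q=Q'$
\EndFor
\State \Return $\hat v=Uc$, where $c$ is a leading unit eigenvector of $U^TQ+Q^TU$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Accuracy of the ordered Krylov space]\label{prop:krylov}
If $N$ is fixed and $B/d\to\eps>0$, then $|P_{\cK_N}v|^2$ converges in probability to a constant $K_{N,\eps}$. Moreover,
\begin{enumerate}
\item[(i)] $K_{N,T/N}\le K(T)$, and $K_{N,T/N}\to K(T)$ as $N\to\infty$;
\item[(ii)] $K_{N+1,\eps}\le K_{N,\eps}+\eps\,\ell_1^2/\ell_-^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{Optimal learning rates}

One run with schedule $h$ has limiting squared correlation $q_T(h)=a^2e^{2\ell I_h(T)}/\Gamma_T(h,h)$. Theorem~\ref{thm:main} lets us decide when such a run is optimal among all memory-restricted algorithms.

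\begin{proposition}[Existence of an optimal learning rate]\label{prop:single}
Let $T>0$. A schedule with $q_T(h)=K(T)$ exists if and only if $\rho=\delta_\mu$ for some $\mu$. In that case $K(T)=s(T)/(1+s(T))$, and the following schedule is optimal:
\begin{equation}\label{eq:flat}
h=\frac{\ell-\mu}{\mu(\mu+\ell s)},\qquad \dot s=(\ell-\mu)\,h\,s,\qquad s(0)=\frac{a^2}{\varphi(\mu)^2}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:single}. The rate~\eqref{eq:flat} is the one given by the step-by-step optimization of~\cite{VR}. With just two values in the tail, the loss from using one run can be very large.

\begin{proposition}[An exponential gap]\label{prop:gap}
Let $m=1$, $\varphi=1$, $\ell=2+\theta$, $a^2=\theta^5$ and $\rho=(1-\theta^4)\delta_1+\theta^4\delta_2$. For all small $\theta>0$, we have $K(T)\ge0.9$ for some $T=O(\log(1/\theta))$. In contrast, $q_T(h)\le3\theta$ for every $T\le1/(16\theta)$ and every schedule $h$.
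\end{proposition}

The proof is in Appendix~\ref{app:gap}.

\section{Implementation details}\label{sec:impl}

\subsection{Time and memory}

For $m$ components, Algorithm~\ref{alg} takes $O(2^Nmd)$ operations per sample and as many words of memory, and it orthonormalizes once. It never evaluates $\rho$ or $K$. The tail law enters only through the small matrix $U^TQ$, which estimates $U^T\Sigma^pU$. The factor $2^N$ does not grow with $d$ or $n$, and we have not tried to reduce it.

Finite precision does no harm. The algorithm multiplies by $N+p$ matrices whose norms are $O(\log d)$ with probability tending to one. The Gram matrix used for orthonormalization has a nonsingular limit (Appendix~\ref{app:upper}). Rounding all stored entries to multiples of $d^{-10}$ therefore changes $U$ and $U^TQ$ by $o(1)$, and $O(d\log d)$ bits suffice.

\subsection{Evaluating $K$}

For a finite set $I=\{j_1<\dots<j_k\}$, write $Y_I=Y_{j_k}\cdots Y_{j_1}$. Then $K_{N,\eps}=z^T\mathsf G^{-1}z$, where $z_I=a\ell^{|I|}$ and $\mathsf G$ is the limiting Gram matrix of the $2^N$ vectors $Y_Iu$. Recursion~\eqref{eq:disc} below gives $\mathsf G$ from finitely many moments of $\rho$ and $\nu_0$.

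\section{Summary}\label{sec:summary}

For every tail law, we found the exact accuracy of the best online PCA algorithm with subquadratic memory. Increasing the memory from a bounded number of vectors to $o(d^2)$ bits gains arbitrarily little, and so does any nonlinear processing of the samples. One run with a scalar learning rate is optimal only for a flat tail. In general, the untracked eigenvalues are best handled by combining several runs.

Our results have two main limitations. The initial estimates follow the Gaussian model~\eqref{eq:seed}, and we do not prove part (a) of Theorem~\ref{thm:main} for the exact eigenvectors of an initial batch. We also do not treat a random start, where Oja's rule needs of the order of $d\log d$ samples~\cite{Dey}. The sharp threshold in that regime for a general tail law remains open.

\appendix

\section{Proof of Proposition~\ref{prop:ode}}\label{app:ode}

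Write $\tau(\Theta)=\tr(\Theta)/d$, so that $\tau(f(\Sigma))\to\rho(f)$. Let $G_n(f)=U_n^Tf(\Sigma)U_n$, and let $\|f\|_\infty\le1$. By Wick's formula, the mean of $G_{n+1}(f)-G_n(f)$ given $O$ and the past is
\[
\frac1d\Bigl[H_n^TG_n(\lambda f)+G_n(\lambda f)H_n+\tau(\Sigma f(\Sigma))\,H_n^TG_n(\lambda)H_n\Bigr]+\frac2{d^2}H_n^TG_n(\lambda^2f)H_n .
\]
The conditional second moment of this increment is $O(d^{-2}\|U_n\|_F^4)$. Taking $f=1$ shows that $\E\|U_n\|_F^4$ stays bounded for $n=O(d)$. The martingale part of $G_n(f)$ is therefore $O(d^{-1/2})$ in $L^2$. Set
\[
e(t)=\sup_{\|f\|_\infty\le1}\ \limsup_{d\to\infty}\ \E\|G_{\lfloor td\rfloor}(f)-\boldsymbol\nu_t(f)\|_F .
\]
This function is locally bounded. Summing the increments and applying the reverse Fatou lemma gives $e(t)\le C\int_0^te$, so $e=0$. A further $o(d)$ steps change $G_n(f)$ by $o(1)$. \qed

\section{Proofs of Proposition~\ref{prop:krylov} and Theorem~\ref{thm:main}(b)}\label{app:upper}

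\subsection{Words}

In this appendix and the next, $N$ and $\eps$ are fixed while $d\to\infty$ and $B/d\to\eps$. Let $X_j\in\R^{B\times d}$ hold the samples of block $j$, and let $\cF_j=\sigma(O,\cR,X_1,\dots,X_j)$. Put
\[
W_j=\sqrt\eps\,(Y_j\Sigma^{-1}-I),\qquad\text{so that}\qquad Y_j=\Sigma+\eps^{-1/2}W_j\Sigma .
\]
All moments of $|u_i|$ and of the operator norms of these matrices are bounded in $d$. We use this without comment to pass from convergence in probability to convergence in $L^2$. For random quantities, $o(1)$ is meant in $L^2$.

If a pair of vectors $(c,c')$ is independent of $X_j$ given $O$, Wick's formula gives
\begin{equation}\label{eq:wick}
\E[W_jc\mid O,c,c']=0,\qquad
\E[W_jc\,(W_jc')^T\mid O,c,c']=\frac\eps B\bigl(\ip c{\Sigma^{-1}c'}\,\Sigma+c'c^T\bigr).
\end{equation}

A \emph{word} of length $k$ is a formal expression
\[
g_k(\Sigma)W_{j_k}\cdots g_1(\Sigma)W_{j_1}g_0(\Sigma)u,\qquad j_1<\dots<j_k,\quad g_0,\dots,g_k\in\mathcal C .
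\]
Let $\cH_j$ be the space of finite linear combinations of words with indices at most $j$. Formally, $\cH_0=\mathcal C$ and $\cH_j=\cH_{j-1}\oplus(\mathcal C\otimes\cH_{j-1})$. For each $d$, an element of $\cH_j$ defines an $\cF_j$-measurable random vector.

By~\eqref{eq:wick} and induction, the limits $[r,r']_f=\lim_d\E\ip r{f(\Sigma)r'}$ exist. Words with different index sets are orthogonal for each of these forms, and
\begin{equation}\label{eq:forms}
[g(\Sigma)u,g'(\Sigma)u]_f=\nu_0(fgg'),\qquad
[g(\Sigma)W_jc,g'(\Sigma)W_jc']_f=\rho(\lambda fgg')\,[c,c']_{1/\lambda}
\end{equation}
for $c,c'\in\cH_{j-1}$. These formulas do not involve $\eps$. We write $[\cdot,\cdot]=[\cdot,\cdot]_1$, and $\perp$ always refers to this form. We also set
\[
\|r\|^2=[r,r],\qquad \|r\|_*^2=[r,r]_{1/\lambda}.
\]
We view $\cK_j$ as a subspace of $\cH_j$. We identify $v$ with $a^{-1}\mathbf 1_{\{\ell\}}(\Sigma)u\in\cH_0$, which differs from it by $o(1)$.

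For $y,y'\in\cH_{j-1}$, let $\nu$ be the measure $f\mapsto[y,y']_f$. By~\eqref{eq:forms}, the corresponding measure of the pair $(\alpha I+\beta Y_j)y$, $(\alpha'I+\beta'Y_j)y'$ is
\begin{equation}\label{eq:disc}
(\alpha+\beta\lambda)(\alpha'+\beta'\lambda)\,\nu+\eps^{-1}\beta\beta'\,\nu(\lambda)\,\lambda\rho .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:krylov}}

For $y_1,y_2\in\cK_j$, formula~\eqref{eq:forms} gives
\begin{equation}\label{eq:split}
\|y_1+Y_{j+1}y_2\|^2\ge\|y_1+\Sigma y_2\|^2+\eps^{-1}\ell_-^2\|y_2\|^2 .
\end{equation}
By induction, the limiting Gram matrix of the vectors $Y_Iu$ is nonsingular.

These vectors are the columns produced by an instance of~\eqref{eq:update}. Take $w$ to be the indicator of $I=\emptyset$. During block $j$, let $H_n$ have the entry $d/B$ at the positions $(I,I\cup\{j\})$ with $I\subset\{1,\dots,j-1\}$, and zero elsewhere. Proposition~\ref{prop:ode} now shows that their inner products converge in probability. Using $f=1$ and $f=\mathbf 1_{\{\ell\}}$, we see that $K_{N,\eps}$ exists. It is the squared norm of the $[\cdot,\cdot]$-projection of $v$ onto $\cK_N$.

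(i) Let $\eps=T/N$. For $\eta\in\R^N$, put $y_\eta=(I+\eps\eta_NY_N)\cdots(I+\eps\eta_1Y_1)u\in\cK_N$. By~\eqref{eq:disc}, the measure of the pair $y_\eta,y_{\eta'}$ is obtained from $\nu_0$ by the steps
\begin{equation}\label{eq:euler}
\nu\mapsto(1+\eps\eta_j\lambda)(1+\eps\eta'_j\lambda)\,\nu+\eps\eta_j\eta_j'\,\nu(\lambda)\,\lambda\rho .
\end{equation}
Up to $O(\eps^2)$ per step, this is Euler's scheme for~\eqref{eq:ode}. Let $\eta_j$ be the average of a schedule over the $j$th interval of length $\eps$. Each ratio in~\eqref{eq:K} is then a limit of ratios $[y,v]^2/\|y\|^2$ with $y\in\cK_N$. Hence $\liminf_NK_{N,T/N}\ge K(T)$.

Conversely, fix $N$, and let $h_\eta$ be the step function with values $\eta_1,\dots,\eta_N$. For the pair $h_\eta,h_{\eta'}$, the solution operator of~\eqref{eq:ode} over the $j$th interval is an entire function of $(\eta_j,\eta_j')$. Modulo $\eta_j^2$ and $\eta_j'^2$, it equals~\eqref{eq:euler}. The coefficient of $\prod_{j\in I}\eta_j\prod_{j\in I'}\eta_j'$ in $\nu_T(f)$ is thus $\eps^{|I|+|I'|}[Y_Iu,Y_{I'}u]_f$. Taylor coefficients are limits of difference quotients, which are finite linear combinations of values. So each ratio $[y,v]^2/\|y\|^2$ with $y\in\cK_N$ is a limit of ratios in~\eqref{eq:K}, and $K_{N,T/N}\le K(T)$.

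(ii) Let $\bar v$ be the projection of $v$ onto $\cK_N$. Let $y=y_1+Y_{N+1}y_2$ with $y_1,y_2\in\cK_N$. Then
\[
[y,v]=[y_1+\Sigma y_2,\bar v]+[\Sigma y_2,v-\bar v]\le K_{N,\eps}^{1/2}\,\|y_1+\Sigma y_2\|+\ell_1\|y_2\| .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:split} give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Here $B/d\to T/N$. Let $U$ be the orthonormalized matrix, and let $\hat Y_1,\dots,\hat Y_p$ be the sample covariance matrices of the last $p$ groups. For columns $y,y'$ of $U$,
\[
y^T(\hat Y_p\cdots\hat Y_1-\Sigma^p)y'=\sum_{j=1}^p y^T\Sigma^{p-j}(\hat Y_j-\Sigma)\hat Y_{j-1}\cdots\hat Y_1y' .
\]
The $j$th term has second moment $O(b^{-1}(d/b)^{j-1})=o(1)$. Hence $U^TQ=U^T\Sigma^pU+o(1)$.

Let $z=U^Tv$, so that $|z|^2\to K_{N,T/N}$. The limiting measures have no mass at the other leading eigenvalues, so $U^Tv_{i'}\to0$ for $i'\le m$, $i'\ne i$. It follows that
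\[
\|\ell^{-p}U^TQ-zz^T\|_{\rm op}\le(\ell_+/\ell)^p+o(1).
\]
A leading eigenvector $c$ of the symmetric part therefore satisfies
\[
\ip{\hat v}v^2=\ip cz^2\ge K_{N,T/N}-2(\ell_+/\ell)^p-o(1).
\]
Take $N$ and $p$ large and apply Proposition~\ref{prop:krylov}(i). The memory was counted in Section~\ref{sec:impl}. \qed

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}

We show that an element of $\cH_j$ orthogonal to $\cK_j$ is nearly orthogonal to every subspace that the algorithm can compute after $j$ blocks. Lemma~\ref{lem:rot} uses rotation invariance to replace such an element by sums $\sum_lf(\Sigma)W_lb_l$, in which $b_l$ is orthogonal to $\cK_{l-1}$. Lemma~\ref{lem:sum} uses the memory bound to show that the algorithm retains $W_lb_l$ only to the extent that it knew $b_l$ before block $l$. An induction over the blocks then completes the proof.

\subsection{Visibility}

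Fix the algorithm and an integer $N\ge T$. Let $\eps=T/N$ and $B=\lceil n/N\rceil$. The algorithm ignores the surplus samples. Let $M_j$ be its state after $j$ blocks. In this appendix, $C$ denotes constants that depend only on $\ell_-,\ell_1$ and $T$.

Put $\delta=\ell_-/2$ and $L=\lceil\eps^{-1/2}\rceil$. Let $Z=(Z_1,\dots,Z_L)$ be auxiliary blocks, each of $B$ samples from $N(0,\Sigma-\delta I)$. Given $O$, these samples are independent of each other and of everything else.

For $b\in\R^d$ and a subspace $F$, define
\[
|b|_*^2=\ip b{\Sigma^{-1}b},\qquad |b|_F=\max\{\ip yb:\ y\in F,\ \ip y{\Sigma y}\le1\}.
\]
In the geometry of $|\cdot|_*$, the number $|b|_F$ is the length of the orthogonal projection of $b$ onto $\Sigma F$. In particular,
\begin{equation}\label{eq:equiv}
|b|_F\le|b|_*,\qquad \ell_1^{-1/2}|P_Fb|\le|b|_F\le\ell_-^{-1/2}|P_Fb| .
\end{equation}
A random subspace is \emph{thin} if its dimension is bounded by a deterministic $o(d)$. The \emph{visibility} of a random vector $b$ after block $j$ is
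\[
\vis_j(b)=\sup_F\ \limsup_{d\to\infty}\bigl(\E|b|_F^2\bigr)^{1/2},
\]
where the supremum is over thin subspaces that are functions of $(\cR,M_j,Z)$. It is a seminorm, and $\vis_j(r)\le\|r\|_*$ for $r\in\cH_j$.

\subsection{The effect of restricted memory}

Talagrand's inequality~\cite{Tal} states that any probability measure on $\R^k$ can be coupled to the standard Gaussian measure with mean squared distance at most twice their relative entropy, in nats. The memory bound enters only through the following consequence.

\begin{lemma}\label{lem:forget}
Let $G$ be a $B\times d$ standard Gaussian matrix, independent of a $\sigma$-field $\cG$, and let $V=G^TG/B-I$. Let $M$ be a random variable with at most $2^{S'}$ values. Let $b$ be a random vector with $\E|b|^2=O(1)$, and let $Q$ be a random matrix with $\|Q\|_F^2$ bounded by a deterministic $o(d)$. Assume that $(b,Q)$ and $G$ are conditionally independent given $(\cG,M)$, and that
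\[
\kappa=\bigl\|\E[bb^T\mid\cG,M]\bigr\|_{\rm op}
\]
satisfies $\kappa S'/d\to0$ in probability. Then $|QVb|\to0$ in probability.
\end{lemma}

\begin{proof}
The conditional law of $G$ given $(\cG,M)$ has mean relative entropy $I(G;M\mid\cG)\le S'$ with respect to the Gaussian law. Apply Talagrand's inequality conditionally. On an extended space, this gives a matrix $G^\circ$ that is standard Gaussian given $(\cG,M)$ and satisfies $\E\|G-G^\circ\|_F^2\le2S'$. We draw it so that $(G,G^\circ)$ is conditionally independent of $(b,Q)$. Define $V^\circ$ from $G^\circ$ as $V$ is defined from $G$.

The matrix $G^\circ$ is independent of $(b,Q)$, so
\[
\E|QV^\circ b|^2=B^{-1}\,\E\bigl(|b|^2\|Q\|_F^2+|Qb|^2\bigr)\to0 .
\]
Next,
\[
\|V-V^\circ\|_F\le B^{-1}(\|G\|_{\rm op}+\|G^\circ\|_{\rm op})\,\|G-G^\circ\|_F=O_P\bigl(\sqrt{S'/d}\bigr).
\]
Therefore $\E[\,|(V-V^\circ)b|^2\mid\cG,M,G,G^\circ]\le\kappa\|V-V^\circ\|_F^2\to0$ in probability. This proves the claim when $\|Q\|_{\rm op}$ is bounded, which we take as a standing assumption on $Q$ in this lemma. In both applications, $Q$ is a thin projection times a bounded function of $\Sigma$.
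\end{proof}

The constant in the first term of the next bound is sharp, and the induction depends on this.

\begin{lemma}\label{lem:block}
Let $f\in\mathcal C$ and $b\in\cH_{l-1}$. Let $F$ be a thin subspace determined by $\cF_{l-1}$ and $M_l$. Then
\[
\limsup_{d\to\infty}\bigl(\E|f(\Sigma)W_lb|_F^2\bigr)^{1/2}\le\rho(f^2)^{1/2}\vis_{l-1}(b)+C\eps^{1/4}\|f\|_\infty\|b\|_* .
\]
\end{lemma}

\begin{proof}
We first split $b$ into a known part and a part that stays spread out after one more block. Choose $k=o(d)$ with $S/(kd)\to0$. Starting from $F_0=\{0\}$, define for $s=0,1,\dots$ the following objects.
\begin{itemize}
\item $b_s$ is $b$ minus its $|\cdot|_*$-orthogonal projection onto $\Sigma F_s$.
\item $\Pi_s$ is the Euclidean projection onto $k$ leading eigenvectors of $\E[b_sb_s^T\mid\cR,M_{l-1},Z_1,\dots,Z_{s+1}]$.
\item $F_{s+1}=F_s+\operatorname{range}\Pi_s$.
\end{itemize}
By Pythagoras' theorem and~\eqref{eq:equiv},
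\[
|b_s|_*^2-|b_{s+1}|_*^2=|b_s|_{F_{s+1}}^2\ge|\Pi_sb_s|^2/\ell_1 .
\]
So for each $d$ there is a deterministic $s<L$ with
\begin{equation}\label{eq:energy}
\E|\Pi_sb_s|^2\le\ell_1\sqrt\eps\;\E|b|_*^2 .
\end{equation}
Fix this $s$. We have $|b-b_s|_*=|b|_{F_s}$, and $F_s$ is admissible in the definition of $\vis_{l-1}$. Also, $b-b_s$ is independent of $X_l$ given $O$. By~\eqref{eq:wick},
\[
\limsup_d\E|f(\Sigma)W_l(b-b_s)|_*^2\le\rho(f^2)\vis_{l-1}(b)^2 .
\]

It remains to bound $P_Ff(\Sigma)W_lb_s$. This vector is measurable with respect to $\mathcal A=\sigma(\cF_{l-1},Z_1,\dots,Z_s,X_l)$. Its law does not change if we realize block $l$ as
\[
X_l=Z_{s+1}+\sqrt\delta\,G,
\]
where $G$ is standard Gaussian and independent of $\mathcal B=\sigma(\cF_{l-1},Z_1,\dots,Z_{s+1})$. Given $\mathcal A$, the row of $G$ belonging to a sample $x$ has law $N(\sqrt\delta\,\Sigma^{-1}x,\ I-\delta\Sigma^{-1})$. With $V=G^TG/B-I$, this gives
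\[
\E[V\mid\mathcal A]=\delta\,\Sigma^{-1}(Y_l-\Sigma)\Sigma^{-1},\qquad\text{that is,}\qquad W_l=\delta^{-1}\sqrt\eps\;\Sigma\,\E[V\mid\mathcal A].
\]
Put $Q=P_Ff(\Sigma)\Sigma$. By Jensen's inequality,
\[
\E|P_Ff(\Sigma)W_lb_s|^2\le\delta^{-2}\eps\,\E|QVb_s|^2 .
\]
Split $b_s=\Pi_sb_s+b^\perp$. Since $G$ is independent of $\Pi_sb_s$, inequality~\eqref{eq:energy} gives, for large $d$,
\[
\eps\,\E|QV\Pi_sb_s|^2\le C\|f\|_\infty^2\,\E|\Pi_sb_s|^2\le C\sqrt\eps\,\|f\|_\infty^2\,\E|b|_*^2 .
\]

For $b^\perp$, apply Lemma~\ref{lem:forget} with $\cG=\sigma(\cR,M_{l-1},Z_1,\dots,Z_{s+1})\subset\mathcal B$ and $M=M_l$. The state $M_l$ is determined by $\cG$ and $G$, so $(G,M_l)$ is independent of $\mathcal B$ given $\cG$. The pair $(b^\perp,Q)$ is determined by $\mathcal B$ and $M_l$. It is therefore independent of $G$ given $(\cG,M_l)$. For the same reason, conditioning on $M_l$ does not change the law of $b^\perp$ given $\cG$. By the choice of $\Pi_s$,
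\[
\kappa\le k^{-1}\E[\,|b_s|^2\mid\cG]=O_P(1/k).
\]
Thus $\kappa S/d\to0$ and $QVb^\perp\to0$ in probability. Since $|b_s|_*\le|b|_*$, the convergence also holds in $L^2$. Collecting the three bounds and using~\eqref{eq:equiv} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $f\in\mathcal C$, and let $b_l\in\cH_{l-1}$ for $1\le l\le j$. Then
\[
\vis_j\Bigl(\sum_{l}f(\Sigma)W_lb_l\Bigr)\le\rho(f^2)^{1/2}\Bigl(\sum_l\vis_{l-1}(b_l)^2\Bigr)^{1/2}+C\eps^{1/4}\|f\|_\infty\Bigl(\sum_l\|b_l\|_*^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $z_l=f(\Sigma)W_lb_l$. Let $F$ be a function of $(\cR,M_j,Z)$ of dimension at most $k=o(d)$. By duality, it suffices to bound $\sum_l\E\ip y{z_l}$ for random $y\in F$ with $\E\ip y{\Sigma y}\le1$. Let $y_l=\E[y\mid\cF_l]$ and $w_l=y_l-y_{l-1}$. The $z_l$ are martingale differences and $\Sigma$ is $\cF_0$-measurable, so
\begin{equation}\label{eq:mart}
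\sum_l\E\ip y{z_l}=\sum_l\E\ip{w_l}{z_l},\qquad\sum_l\E\ip{w_l}{\Sigma w_l}\le1 .
\end{equation}

The algorithm reads the stream once, so $\E[P_F\mid\cF_l]$ is a function of $(O,\cR,M_l)$. Its trace is at most $k$. Choose $k'=o(d)$ with $k/k'\to0$, and let $F_l'$ be spanned by $k'$ leading eigenvectors of this matrix. For an $\cF_l$-measurable unit vector $e$ orthogonal to $F_l'$,
\[
\ip e{y_l}^2=\E[\ip{P_Fe}y\mid\cF_l]^2\le\frac k{k'}\,\E[\,|y|^2\mid\cF_l].
\]
Hence $w_l$ is within $o(1)$ of $F_l=F_l'+\R y_{l-1}$. This is a thin subspace determined by $\cF_{l-1}$ and $M_l$. By~\eqref{eq:mart} and the Cauchy--Schwarz inequality,
\[
\sum_l\E\ip y{z_l}\le\Bigl(\sum_l\E|z_l|_{F_l}^2\Bigr)^{1/2}+o(1).
\]
Now apply Lemma~\ref{lem:block} and Minkowski's inequality.
\end{proof}

\subsection{The effect of the unknown eigenbasis}

Each $r\in\cH_j$ has a decomposition
\[
r=r_0+\sum_{l=1}^j\Delta_l,\qquad r_0=g_0(\Sigma)u,\qquad\Delta_l=\sum_\iota g_{l\iota}(\Sigma)W_lc_{l\iota},\quad c_{l\iota}\in\cH_{l-1}.
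\]
Define $r_l=r_0+\Delta_1+\dots+\Delta_l$ and
\begin{equation}\label{eq:rprime}
r_l'=\sqrt\eps\,\Sigma r_{l-1}+\sum_\iota\rho(\lambda g_{l\iota})\,c_{l\iota}\ \in\cH_{l-1}.
\end{equation}
For $y\in\cH_{l-1}$, formula~\eqref{eq:forms} gives $[y,r]=[y,r_{l-1}]$ and $\sqrt\eps\,[Y_ly,r]=[y,r_l']$. Consequently,
\begin{equation}\label{eq:inherit}
r\perp\cK_j\quad\Longrightarrow\quad r_{l-1}\perp\cK_{l-1}\ \text{ and }\ r_l'\perp\cK_{l-1}\qquad(1\le l\le j).
\end{equation}
Put $\rho_2=\rho(\lambda^2)$.

\begin{lemma}\label{lem:rot}
If $r\in\cH_j$ and $[r,u]=0$, then
\[
\vis_j\Bigl(\rho_2\,r-\sum_{l=1}^j\Sigma W_lr_l'+\sqrt\eps\sum_{l=1}^j\Sigma^2W_lr_{l-1}\Bigr)\le C\eps^{1/4}\|r\|_* .
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto a thin subspace determined by $(\cR,M_j,Z)$.

\emph{Step 1: integration by parts.} By the \emph{data} we mean $u_1,\dots,u_m$ and the samples in $X_1,\dots,X_j,Z$. Let $\mathsf p$ be their joint density given $O$. For coordinates $\alpha,\beta$, put $\Omega=e_\alpha e_\beta^T-e_\beta e_\alpha^T$. Let $\partial$ be the derivative at $t=0$ when $O$ is replaced by $e^{t\Omega}O$ and the data are held fixed. Let $\partial'$ be the derivative when all data vectors are multiplied by $e^{t\Omega}$ and $O$ is held fixed. We suppress the indices $\alpha,\beta$ on $\Omega,\partial,\partial'$. Then
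\[
\partial P=0,\qquad\partial f(\Sigma)=\Omega f(\Sigma)-f(\Sigma)\Omega,\qquad(\partial+\partial')r=\Omega r,\qquad(\partial+\partial')\mathsf p=0 .
\]
The last identity gives $\partial\log\mathsf p=-\partial'\log\mathsf p=d\,A_{\alpha\beta}$. Here $A=A_0+\sum_{l=1}^jA_l+A_Z$, with
\begin{align*}
A_0&=\sum_{i=1}^m(n_iu_i^T-u_in_i^T),& n_i&=d^{-1/2}\varphi_i(\Sigma)^{-1}\xi_i,\\
A_l&=\frac1d\sum_{x\in X_l}\Phi(x),&\Phi(x)&=\Sigma^{-1}xx^T-xx^T\Sigma^{-1}.
\end{align*}
The matrix $A_Z$ is defined like $A_l$, with the $LB$ auxiliary samples and with $\Sigma-\delta I$ in place of $\Sigma$.

Let $\zeta$ be a finite linear combination, with bounded deterministic coefficients, of products of the matrices $f(\Sigma)$, $Y_l$ ($l\le j$) and $Z_s^TZ_s/d$, in any order, applied to $u$. Both $\partial\zeta$ and $\partial'\zeta$ are finite sums of terms $\Theta\Omega z$. In these terms, $\Theta$ and $z$ do not depend on $\alpha,\beta$, and $\|\Theta\|_{\rm op}$ and $|z|$ have bounded moments. We will use the identities
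\begin{equation}\label{eq:contract}
\sum_\alpha(\Theta\Omega z)_\alpha=\tr(\Theta)z_\beta-(\Theta^Tz)_\beta,\qquad
\sum_\beta(\Theta\Omega z)_\beta=(\Theta^Tz)_\alpha-\tr(\Theta)z_\alpha .
\end{equation}

Let $y=P\zeta$. Invariance of Haar measure gives $\int\partial\bigl((\Sigma^2y)_\alpha r_\beta\,\mathsf p\bigr)\,dO=0$. Integrate over the data and the random seed, sum over $\alpha,\beta$, and divide by $d$. The result is
\[
0=\E\ip{\Sigma^2y}{Ar}+\frac1d\,\E\sum_{\alpha,\beta}\Bigl[((\partial\Sigma^2)y)_\alpha r_\beta+(\Sigma^2y)_\alpha(\partial r)_\beta+(\Sigma^2P\,\partial\zeta)_\alpha r_\beta\Bigr].
\]
Define the vector $\chi$ by $\chi_\alpha=-\frac1d\sum_\beta(\partial'r)_\beta$. By~\eqref{eq:contract}, the three sums contribute, up to $o(1)$,
\[
\E\ip{\Sigma^2y}r-\rho_2\E\ip yr,\qquad-\E\ip{\Sigma^2y}r+\E\ip{\Sigma^2y}\chi,\qquad0 .
\]
The third vanishes because $P$ has rank $o(d)$, so that $\tau(\Sigma^2P\Theta)=o(1)$. We obtain
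\begin{equation}\label{eq:ward}
\E\bigl\langle P\zeta,\ \rho_2r-\Sigma^2(Ar+\chi)\bigr\rangle\to0 .
\end{equation}

\emph{Step 2: evaluation of $A_0r+\chi$.} By~\eqref{eq:contract}, a term $\Theta\Omega z$ of $\partial'r$ contributes $\tau(\Theta)z+o(1)$ to $\chi$. So $r_0$ contributes $\rho(g_0)u$.

Consider next a term $g(\Sigma)W_lc$ of $\Delta_l$. If $\partial'$ falls on $c$, then $\Theta=g(\Sigma)W_l\Theta'$ with $\Theta'$ measurable with respect to $\cF_{l-1}$. In this case $\tau(\Theta)$ has mean zero and variance $O(d^{-2})$, so the contribution is $o(1)$. Otherwise we use $\partial'W_l=\sqrt\eps(\Omega Y_l-Y_l\Omega)\Sigma^{-1}$ and $\tau(g(\Sigma)Y_l)\to\rho(\lambda g)$. Altogether,
\[
\chi=\rho(g_0)u+\sum_l\chi_l+o(1),\qquad
\chi_l=\sqrt\eps\sum_\iota\bigl(\rho(g_{l\iota})Y_l-\rho(\lambda g_{l\iota})I\bigr)\Sigma^{-1}c_{l\iota}.
\]

By~\eqref{eq:wick}, the inner products of $\Delta_l$ with all $u_{i'}$ and $n_{i'}$ are $o(1)$. The same holds for $r_0$ when $i'\ne i$. For the fixed index $i$, we have $\ip u{r_0}\to\nu_0(g_0)=[r,u]=0$ and $\ip{n_i}{r_0}\to\rho(g_0)$. Hence $A_0r=-\rho(g_0)u+o(1)$, and $A_0r+\chi=\sum_l\chi_l+o(1)$. Now apply~\eqref{eq:ward} with
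\begin{equation}\label{eq:zeta}
\zeta=\rho_2r-\Sigma^2\Bigl(\sum_{l=1}^j(A_lr+\chi_l)+A_Zr\Bigr).
\end{equation}
It gives $\E|P\zeta|^2\to0$. Since $P$ was arbitrary, $\vis_j(\zeta)=0$.

\emph{Step 3: the terms of $\zeta$.} Given $O$, the matrix $\Phi(x)$ has mean zero, and $\E|\Phi(x)z|^2\le Cd|z|^2$ for fixed $z$. The same is true for the auxiliary samples. Therefore
\begin{equation}\label{eq:aux}
\limsup_d\E|A_Zr|^2\le CL\eps\|r\|^2\le C\sqrt\eps\,\|r\|_*^2 .
\end{equation}
We split $A_lr=A_lr_{l-1}+A_l\Delta_l+\sum_{l'>l}A_l\Delta_{l'}$ and treat the three parts in turn.

\emph{Earlier blocks.} Since $A_l=\frac Bd\eps^{-1/2}(\Sigma^{-1}W_l\Sigma-W_l)$,
\begin{equation}\label{eq:past}
A_lr_{l-1}=\sqrt\eps\,\Sigma^{-1}W_l\Sigma r_{l-1}-\sqrt\eps\,W_lr_{l-1}+o(1).
\end{equation}

\emph{The same block.} Write $\Delta_l=\frac{\sqrt\eps}B\sum_{x\in X_l}\pi(x)$, where
\[
\pi(x)=\sum_\iota g_{l\iota}(\Sigma)(xx^T\Sigma^{-1}-I)c_{l\iota}
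\]
has mean zero given $\cF_{l-1}$. The off-diagonal part of $A_l\Delta_l$ is
\[
E_l=\frac{\sqrt\eps}{Bd}\sum_{x\ne x'}\Phi(x)\pi(x').
\]
It is a martingale difference, and its terms for different unordered pairs of samples are orthogonal. Using $\E|\Delta_l|^2=\frac\eps B\E|\pi(x)|^2$, we find
\[
\E|E_l|^2\le\frac{\eps}{B^2d^2}\cdot2B^2\cdot Cd\,\E|\pi(x)|^2=\frac{2CB}d\,\E|\Delta_l|^2 .
\]
Summing over $l$ gives
\begin{equation}\label{eq:off}
\limsup_d\E\Bigl|\sum_lE_l\Bigr|^2\le C\eps\|r\|_*^2 .
\end{equation}

For the diagonal part, take one term $(g,c)$ of $\pi$. The quadratic forms $x^Tg(\Sigma)x/d$ and $x^T\Sigma^{-1}g(\Sigma)x/d$ differ from their means by $O(d^{-1/2})$ in $L^4$. Thus
\[
\frac1d\Phi(x)g(\Sigma)(xx^T\Sigma^{-1}-I)c=\bigl(\tau(\Sigma g(\Sigma))\Sigma^{-1}-\tau(g(\Sigma))I\bigr)xx^T\Sigma^{-1}c+\vartheta(x),
\]
where $\E[\ip e{\vartheta(x)}^2\mid\cF_{l-1}]=O(|c|^2/d)$ uniformly over unit vectors $e$. The conditional mean of $\vartheta$ then has squared norm $O(|c|^2/d)$, and its conditional second moment is $O(|c|^2)$. So the average of $\vartheta$ over the block is $o(1)$. When we add $\chi_l$, the terms containing $\rho(g)$ cancel, and
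\begin{equation}\label{eq:present}
A_l\Delta_l+\chi_l=\Sigma^{-1}W_l\sum_\iota\rho(\lambda g_{l\iota})c_{l\iota}+E_l+o(1).
\end{equation}

\emph{Later blocks.} We claim that
\begin{equation}\label{eq:future}
\vis_j(\Sigma^2A_l\Delta_{l'})=0\qquad(l<l'\le j).
\end{equation}
Write $X_l=G\Sigma^{1/2}$ and $V=G^TG/B-I$. Up to bounded scalar factors, $\Sigma^2A_l\Delta_{l'}$ is a finite sum of vectors $f(\Sigma)Vg(\Sigma)W_{l'}c$ with $f,g\in\mathcal C$ and $c\in\cH_{l'-1}$. Truncating and rounding $c$ gives a vector $\tilde c=c+o(1)$ that is described by $O(d\log d)$ bits. Apply Lemma~\ref{lem:forget} with
\[
\cG=\sigma(O,\cR),\qquad M=(M_{l'-1},\tilde c),\qquad b=g(\Sigma)W_{l'}\tilde c,\qquad Q=Pf(\Sigma).
\]
The pair $(b,Q)$ is determined by $(\cG,M)$, the blocks $X_{l'},\dots,X_j$ and $Z$. Given $O$, these blocks and $Z$ are independent of $\cF_{l'-1}$. This gives the required conditional independence. By~\eqref{eq:wick}, $\kappa=O_P(1/d)$, while $S'=S+O(d\log d)=o(d^2)$. The lemma yields~\eqref{eq:future}.

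Substitute \eqref{eq:past} and~\eqref{eq:present} into~\eqref{eq:zeta}, and recall~\eqref{eq:rprime}. The vector in the statement of the lemma equals
\[
\zeta+\Sigma^2\Bigl(A_Zr+\sum_lE_l+\sum_{l<l'}A_l\Delta_{l'}\Bigr)+o(1).
\]
The bound follows from $\vis_j(\zeta)=0$, \eqref{eq:aux}, \eqref{eq:off} and~\eqref{eq:future}.
\end{proof}

\subsection{The induction}

Fix $\gamma\in(0,1)$. Let $D$ be the linear map on $\cH_N$ that multiplies each word of length $k$ by $\gamma^k$. Words of different lengths are orthogonal, so $D$ is a symmetric contraction for both $\|\cdot\|$ and $\|\cdot\|_*$. Put
\[
\|r\|_\gamma=\|D^{-1}r\|_*\ge\|r\|_* .
\]

\begin{lemma}\label{lem:ind}
If $r\in\cH_N$ and $r\perp\cK_N$, then $\vis_N(r)\le C_\gamma\eps^{1/4}\|r\|_\gamma$. The constant $C_\gamma$ depends only on $\gamma,\ell_-,\ell_1$ and $T$.
\end{lemma}

\begin{proof}
Let $\omega_j\le1$ be the least constant such that $\vis_l(r)\le\omega_j\|r\|_\gamma$ whenever $l\le j$, $r\in\cH_l$ and $r\perp\cK_l$. The sequence $\omega_j$ is nondecreasing.

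Take $r\in\cH_j$ with $r\perp\cK_j$ and $\|r\|_\gamma=1$. Then $\|r_l\|_\gamma\le1$ and $\sum_l\|\Delta_l\|_\gamma^2\le1$. By~\eqref{eq:forms}, the seminorm $\gamma\|\cdot\|_\gamma$ on $\mathcal C\otimes\cH_{l-1}$ is the Hilbert tensor product of the norm of $L^2(\rho)$ and the seminorm $\|\cdot\|_\gamma$ on $\cH_{l-1}$. The functional $g\mapsto\rho(\lambda g)$ has norm $\rho_2^{1/2}$ on $L^2(\rho)$. Hence~\eqref{eq:rprime} gives
\[
\|r_l'\|_\gamma\le\ell_1\sqrt\eps+\gamma\rho_2^{1/2}\|\Delta_l\|_\gamma .
\]
In particular, $\sum_l\|r'_l\|_*^2\le C$ and $\eps\sum_l\|r_{l-1}\|_*^2\le T$.

Apply Lemma~\ref{lem:rot}, and then Lemma~\ref{lem:sum} with $f=\lambda$ and with $f=\lambda^2$. By~\eqref{eq:inherit} and Minkowski's inequality,
\begin{align*}
\vis_j(r)&\le\rho_2^{-1/2}\Bigl(\sum_{l=1}^j\omega_{l-1}^2\|r_l'\|_\gamma^2\Bigr)^{1/2}+C\Bigl(\eps\sum_{l=1}^j\omega_{l-1}^2\Bigr)^{1/2}+C\eps^{1/4}\\
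&\le\gamma\,\omega_j+C\Bigl(\eps\sum_{l<j}\omega_l^2\Bigr)^{1/2}+C\eps^{1/4}.
\end{align*}
This includes $j=0$, where the sums are empty. The last expression is nondecreasing in $j$, so it also bounds $\omega_j$. Therefore
\[
(1-\gamma)^2\omega_j^2\le C\eps\sum_{l<j}\omega_l^2+C\sqrt\eps .
\]
Since $N\eps=T$, the discrete Gronwall inequality gives $\omega_N^2\le C_\gamma^2\sqrt\eps$.
\end{proof}

We can now prove Theorem~\ref{thm:main}(a). The map $D$ replaces each factor $\Sigma+\eps^{-1/2}W_j\Sigma$ by $\Sigma+\gamma\eps^{-1/2}W_j\Sigma$, and the forms~\eqref{eq:forms} do not involve $\eps$. So $D\cK_N$ is the ordered Krylov space for the block length $\eps/\gamma^2$. Let $\bar v$ be the projection of $v$ onto it. Then $\|\bar v\|^2=K_{N,\eps/\gamma^2}$.

Put $r=D(v-\bar v)$. As $D$ is symmetric and $Dv=v$,
\[
v=D\bar v+r,\qquad r\perp\cK_N,\qquad\|r\|_\gamma=\|v-\bar v\|_*\le\ell_-^{-1/2}.
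\]
The output $F$ is a thin subspace determined by $(\cR,M_N)$. By~\eqref{eq:equiv} and Lemma~\ref{lem:ind},
\[
\limsup_d\bigl(\E|P_Fv|^2\bigr)^{1/2}\le\|D\bar v\|+\ell_1^{1/2}\vis_N(r)\le K_{N,\eps/\gamma^2}^{1/2}+CC_\gamma\eps^{1/4}.
\]
Take $\gamma^2$ rational, and take $N$ such that $\gamma^2N$ is an integer. Parts (ii) and (i) of Proposition~\ref{prop:krylov} give
\[
K_{N,\eps/\gamma^2}\le K_{\gamma^2N,\eps/\gamma^2}+C(\gamma^{-2}-1)\le K(T)+C(\gamma^{-2}-1).
\]
Letting $N\to\infty$ and then $\gamma\to1$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

The kernel $\Gamma_T$ is positive semidefinite, being a limit of Gram matrices. We first note that $q_T(h)=K(T)$ if and only if there is a constant $c$ with
\begin{equation}\label{eq:foc}
\Gamma_T(h,\tilde h)=c\,e^{\ell I_{\tilde h}(T)}\qquad\text{for all schedules }\tilde h .
\end{equation}
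Necessity follows by differentiating the ratio in~\eqref{eq:K} with respect to the coefficient of a second run $\tilde h$. Sufficiency follows from the Cauchy--Schwarz inequality.

Write~\eqref{eq:ode} as $\dot\nu=h\lambda\nu+\tilde h\,\mathcal M_t\nu$, where $\mathcal M_t\nu=\lambda\nu+h(t)\nu(\lambda)\lambda\rho$. For $\tilde h=0$, the solution is $\nu_t^h=e^{\lambda I_h(t)}\nu_0$. It satisfies $(\mathcal M_t-\ell)\nu^h_t=\psi_t\rho$, where
\[
\psi_t=\alpha_t\lambda-(\ell-\lambda)e^{\lambda I_h(t)}\varphi^2,\qquad\alpha_t=h(t)\,\nu_t^h(\lambda).
\]

Suppose that $\rho=\delta_\mu$ and that $h$ is given by~\eqref{eq:flat}. Then $s=s(0)e^{(\ell-\mu)I_h}$, and substitution shows that $\psi_t(\mu)=0$. For every $\tilde h$, the solution of~\eqref{eq:ode} is therefore $e^{\ell I_{\tilde h}(t)}\nu^h_t$. This proves~\eqref{eq:foc}. Taking $\tilde h=h$ gives $q_T(h)=s(T)/(1+s(T))$.

Suppose now that $\rho$ is not a point mass and that~\eqref{eq:foc} holds. We may assume that $h$ is continuous on an interval $(T_0,T]$. For $t$ in this interval and $y\in\R$, take $\tilde h=(y/\eta)\mathbf 1_{[t-\eta,t]}$ and let $\eta\to0$. With $\sigma_t=I_h(T)-I_h(t)$, identity~\eqref{eq:foc} becomes
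\[
\bigl(e^{y\mathcal M_t}\nu_t^h\bigr)\bigl(e^{\sigma_t\lambda}\bigr)=c\,e^{\ell y}.
\]
Apply $\partial_y^k(\partial_y-\ell)$ at $y=0$. This gives
\begin{equation}\label{eq:orth}
\rho\bigl(e^{\sigma_t\lambda}\,\mathsf M_t^k\psi_t\bigr)=0\qquad(k\ge0),
\end{equation}
where $\mathsf M_tf=\lambda f+h(t)\rho(\lambda f)\lambda$ is self-adjoint on $L^2(\rho)$.

For $t=T$ and $k=0$ we get $\rho(\psi_T)=0$. This forces $h(T)>0$, since otherwise $\psi_T<0$ on the support of $\rho$. Now $\mathsf M_T1$ is a nonzero multiple of $\lambda$, and $\mathsf M_T\lambda^k-\lambda^{k+1}$ is a multiple of $\lambda$. So the functions $\mathsf M_T^k1$ span all polynomials, which are dense in $L^2(\rho)$. By~\eqref{eq:orth}, $\psi_T=0$ in $L^2(\rho)$.

For $t<T$ close to $T$ we have $\sigma_t>0$, and $\psi_T=0$ implies
\[
\psi_t=(\alpha_t-\alpha_T)\,\lambda+\alpha_T\sigma_t\cdot\lambda\,\frac{1-e^{-\sigma_t\lambda}}{\sigma_t}.
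\]
The coefficient vector $(\alpha_t-\alpha_T,\ \alpha_T\sigma_t)$ is nonzero. Divide~\eqref{eq:orth} by its length, and let $t\uparrow T$ along a subsequence on which the normalized vector converges. We obtain a nontrivial combination of $\lambda$ and $\lambda^2$ that is orthogonal to every $\mathsf M_T^k1$, and so vanishes in $L^2(\rho)$. This is impossible, because the support of $\rho$ contains two distinct positive points. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $x,y,z$ be the masses at $1,2,\ell$ of the limiting measure of a vector paired with itself. Its squared correlation with $v$ is $z/(x+y+z)$. Initially, $(x,y,z)=(1-\theta^4,\theta^4,\theta^5)$.

Consider one run, and put $I=I_h(T)$. Equation~\eqref{eq:ode} gives $z=\theta^5e^{2\ell I}$ and $y\ge\theta^4e^{4I}$ at time $T$. It also gives $\dot x\ge(2h+h^2/2)x$. Since $\int_0^Th^2\ge I^2/T$, we have $x\ge\frac12e^{2I+I^2/(2T)}$. If $I\ge8T$, then $q_T(h)\le z/x\le2\theta^5$. Otherwise $q_T(h)\le z/y\le\theta e^{16\theta T}\le3\theta$.

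For the lower bound on $K$, let $\eps=100$ and $k=\lceil2\log(1/\theta)\rceil$. Apply to $u$ first $k$ factors $Y_j-I$, then one factor $Y_j-2I$, and then $k$ more factors $Y_j-I$. Put $w=y+z$. By~\eqref{eq:disc}, a factor $Y_j-I$ produces new masses with
\[
x'\le0.03(x+w),\qquad y'\le y+0.06\,\theta^4(x+w),\qquad z'=(1+\theta)^2z .
\]
So $w+\theta^4x$ grows by a factor of at most $1+3\theta$ per step. Note that $k\theta\to0$ and $0.03^k\le\theta^7$. After $k$ such steps from $(x_0,w_0,z_0)$ we therefore have, as $\theta\to0$,
\begin{equation}\label{eq:phase}
w\le(1+o(1))(w_0+\theta^4x_0),\qquad x\le\theta^7x_0+0.04\,(w_0+\theta^4x_0),\qquad z=(1+o(1))z_0 .
\end{equation}

The first $k$ factors thus leave $x,w=O(\theta^4)$ and $z\sim\theta^5$. By~\eqref{eq:disc}, the factor $Y_j-2I$ then gives $x=O(\theta^4)$, $y=O(\theta^8)$ and $z\sim\theta^7$. Applying~\eqref{eq:phase} again, we end with $z\sim\theta^7$ and $x+w\le(1.04+o(1))\theta^7$. Hence $K_{2k+1,100}\ge0.9$ for small $\theta$. Proposition~\ref{prop:krylov}(i) gives the claim with $T=100(2k+1)$. \qed

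\end{document}
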